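# Shortest lower-triangle factorizations of functions in DAG-DNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hwang showed that a deep neural network drawn as a directed acyclic graph (a DAG-DNN) with levels $0,\dots,L$ factors into $L$ lower-triangular lifting matrices. The factorization describes two objects: the matrix of functions between all pairs of nodes, and the state map, which evaluates all nodes together. We determine how many factors each object needs. For the all-pair function matrix, five factors suffice for every depth, graph and activation function, once zero padding has made the node dimensions non-increasing. Four factors do not suffice, even when they may be arbitrary continuous piece-wise linear lifting matrices. For the state map, $\lceil\log_2(L+1)\rceil$ lifting steps suffice without padding, and each step is computed by a sub-graph of the network. This number is optimal for every $L$, even for feed-forward ReLU networks and for steps computed by networks of unlimited size.

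## 1 Introduction

Modern deep neural networks (DNNs) have branches, skip connections and fusions. A conclusion about all of them therefore needs a representation that does not depend on the architecture. The DAG-DNN model [1, 2] attaches functions to the arcs of a directed acyclic graph and orders the nodes by level.

The main theorem of Hwang [1] states that the functions between all pairs of nodes form a matrix that is a product of $L$ lower-triangular lifting matrices, one for each level after the input. A lifting matrix keeps some nodes fixed and adds functions of them to the others, so it can be undone by subtraction. Applied to vectors, the same $L$ factors evaluate the network. We call their composition the state map.

This paper asks how many factors are necessary. For linear networks, the all-pair function matrix and the state map are the same object. For non-linear networks they differ, and so do the answers.

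| Object | Factors in [1] | Factors here | Worst-case lower bound |
|---|---|---|---|
| All-pair function matrix, after zero padding | $L$ | $5$ | $5$ |
| All-pair function matrix, without padding | $L$ | $\lceil\log_2(L+1)\rceil$ | $5$ for large $L$ |
| State map, without padding | $L$ | $\lceil\log_2(L+1)\rceil$ | $\lceil\log_2(L+1)\rceil$ for every $L$ |

All factors remain lower triangular and invertible by subtraction, and no node is added. The price is that a factor may contain sums and compositions of arc functions. Remark 2 shows that some such price is unavoidable. The result for the state map is one end of a family of factorizations whose other end is that of [1].

Section 2 reviews earlier work, and Section 3 defines lifting matrices and lifting steps. Section 4 treats the all-pair function matrix, and Section 5 treats the state map. Section 6 concludes.

**Notation:** Matrices are written in bold upper case. The identity and zero functions are $\mathbf I$ and $\mathbf 0$. CPWL means continuous and piece-wise linear with finitely many pieces, and $C^1$ means continuously differentiable.

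## 2 Related works

### 2.1 DAG-DNNs and their factorization

We use the DAG-DNNs with addition-nodes of [1], where it is shown that concatenations can be rewritten as additions. Node $i$ carries a vector in $\mathbb R^{d_i}$, arc $j\to i$ carries a function $a_{ij}:\mathbb R^{d_j}\to\mathbb R^{d_i}$, and each node sums its incoming arcs.

Arc functions may be any members of a base set $\mathcal B$. This set contains the affine maps, the CPWL activation functions, transformations such as the sigmoid, and affine maps followed by an activation or a transformation. Its closure under sums and compositions is $\tilde{\mathcal B}$.

The level of a node is the length of the longest path to it from the input. Nodes are numbered $1,\dots,m$ in order of level. The *all-pair function matrix* $\mathbf C$ is defined by $\mathbf C[j,j]=\mathbf I$ and
$$
\mathbf C[i,j]=\sum_{l} a_{il}\circ \mathbf C[l,j]\qquad(i\ne j),\tag{1}
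$$
where the sum runs over the arcs $l\to i$ with $l=j$ or $l$ reachable from $j$. Thus $\mathbf C$ is unit lower triangular. The lower-triangle factorization theorem of [1] states that
$$
\mathbf C=\mathbf B_{L,L-1}\cdots\mathbf B_{1,0},\tag{2}
$$
where $\mathbf B_{n,n-1}$ has identities on its diagonal and, below it, the functions on the arcs entering level $n$.

### 2.2 Short products of lifting steps

Lifting comes from wavelet theory [3], and lifting steps are known in machine learning as additive coupling layers [4]. The exact factorizations of bounded length known to us concern linear maps.

For a fixed split of the coordinates into two halves, Koehler, Mehta and Risteski [5] represented every real matrix of positive determinant with 47 affine coupling layers. Urschel [6] proved that every matrix in $\mathrm{SL}_{2n}$ over a field is a product of six block unitriangular matrices, and that six is optimal for a fixed split.

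Over $\mathbb F_2$, the problem with a split that changes between factors arises for commuting CNOT gates [7, 8]. Cleve, Ding and Schaeffer [8] proved by counting that some invertible matrices need four factors.

The upper bounds above cover more linear maps than ours do. However, they rely on matrix inverses and commutators, which are unavailable for non-linear entries, and their factors need not respect the order of the nodes. The lower bounds for non-linear coupling layers of unlimited size in [5, 6] come from linearization, so they cannot grow with the number of nodes. Our lower bound for the state map does grow, although it is restricted to triangular steps.

Several of our tools are borrowed. Recursive halving is classical for linear triangular systems [9], and binary masks were used for coupling layers in [10]. Passing a value through an occupied register and then restoring that register is familiar from reversible circuits [11]. The proof of Theorem 6 combines a parameter count as in [5, 8], a non-linear analogue of the fixed-split obstructions in [5, 6], and the energy argument of regularity theory [12].

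## 3 Representation using lifting matrices and lifting steps

A *function matrix* $\mathbf F$ has entries $\mathbf F[i,j]:\mathbb R^{d_j}\to\mathbb R^{d_i}$. Following [1], products are defined by
$$
(\mathbf F\mathbf G)[i,j]=\sum_l\mathbf F[i,l]\circ\mathbf G[l,j].
$$
This product is not associative, and longer products are evaluated from right to left.

A zero entry denotes the absence of a signal, so a term $f\circ\mathbf 0$ in a matrix product is read as $\mathbf 0$. This convention is implicit in (2), because biases would otherwise destroy triangularity. It agrees with ordinary composition when $f(0)=0$.

**Definition 1.** (i) A *lifting matrix* is a unit lower-triangular function matrix $\mathbf F$, together with a split of the nodes into *sources* and *targets*, such that an off-diagonal entry $\mathbf F[i,j]$ is non-zero only if $j$ is a source and $i$ is a target.

(ii) Given lifting matrices $\mathbf F_1,\dots,\mathbf F_k$, the *signature* $\sigma(j)$ of node $j$ is the set of $t$ for which $j$ is a source of $\mathbf F_t$.

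Thus, for $i>j$, the entry $\mathbf F_t[i,j]$ may be non-zero exactly when $t\in\sigma(j)\setminus\sigma(i)$. Each factor in (2) is a lifting matrix whose targets form one level.

**Lemma 2.** (i) Let $\mathbf F_1,\dots,\mathbf F_k$ be lifting matrices. Fix a column $j$ and put $z_i^t=(\mathbf F_t\cdots\mathbf F_1)[i,j]$, the empty product being the identity matrix. Then $z_i^t=\mathbf 0$ for $i<j$, $z_j^t=\mathbf I$, and for $i>j$,
$$
z_i^t=\sum_{s\le t}\mathbf F_s[i,j]+K_i^t,\qquad
K_i^t=\sum_{s\le t}\ \sum_{j<l<i}\mathbf F_s[i,l]\circ z_l^{s-1}.\tag{3}
$$

(ii) Let $\mathbf F^-$ be obtained from a lifting matrix $\mathbf F$ by negating its off-diagonal entries. Then $\mathbf F^-(\mathbf F\mathbf X)=\mathbf F(\mathbf F^-\mathbf X)=\mathbf X$ for every function matrix $\mathbf X$.

*Proof.* (i) The product rule gives $z_i^t=z_i^{t-1}+\sum_{l<i}\mathbf F_t[i,l]\circ z_l^{t-1}$. The claims follow by induction on $t$.

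(ii) Multiplication by $\mathbf F$ leaves the source rows unchanged and adds functions of them to the target rows. Multiplication by $\mathbf F^-$ subtracts the same functions. ∎

**Remark 1.** We always invert a product factor by factor, using Lemma 2(ii). The identity $\mathbf C\mathbf C^{-1}=\mathbf I$ in [1] must also be read in this way. For the chain $1\to2\to3$ with arcs $\mathbf I$ and ReLU, the $(3,1)$ entry of $\mathbf C(\mathbf B_{1,0}^-\mathbf B_{2,1}^-)$ is $\mathrm{ReLU}(x)+\mathrm{ReLU}(-x)=|x|$.

**Definition 3.** (i) The *state map* $\Phi$ sends $x=(x_1,\dots,x_m)$ to the vector $y$ given by
$$
y_i=x_i+\sum_{j\to i}a_{ij}(y_j).\tag{4}
$$

(ii) A *lifting step* splits the nodes into sources and targets and leaves each source unchanged. It adds to each target $i$ a *coupling function* of the sources $j<i$, which is a constant if there are none.

The state map is the composition of the $L$ lifting steps obtained by applying the factors in (2) to vectors. The vector $\Phi(x_1,0,\dots,0)$ lists the values of all nodes at input $x_1$.

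If all arc functions vanish at the origin, column $j$ of $\mathbf C$ is the restriction of $\Phi$ to inputs supported on node $j$. The state map also records how inputs at different nodes interact.

## 4 Functions on sub-graphs

### 4.1 Compositions of five lower-triangle matrices

If $\sigma(j)\not\subseteq\sigma(i)$, formula (3) contains a free summand that can set entry $(i,j)$ to any function. With a bounded number of factors, however, many nodes share a signature and have no such summand. We choose the signatures so that each node can then be reached through its predecessor.

**Theorem 4 (Short lower-triangle factorization).** Let $\mathbf C$ be the all-pair function matrix of a DAG-DNN with levels $0,\dots,L$.

(i) If $d_1\ge\dots\ge d_m$, there are lifting matrices with entries in $\tilde{\mathcal B}$ such that
$$
\mathbf C=\mathbf F_5\mathbf F_4\mathbf F_3\mathbf F_2\mathbf F_1,\qquad
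\mathbf F_1^-\mathbf F_2^-\mathbf F_3^-\mathbf F_4^-\mathbf F_5^-\mathbf C=\mathbf I.
$$
The splits do not depend on the network: node $j$ is a source of $\mathbf F_t$ exactly when $t\equiv j$ or $t\equiv j+2\pmod 5$.

(ii) For arbitrary dimensions, $\mathbf C$ is a product of $\lceil\log_2(L+1)\rceil$ lifting matrices with entries in $\tilde{\mathcal B}$.

Every DAG-DNN meets the hypothesis of (i) after node $i$ is padded to dimension $\max_{l\ge i}d_l$. The arcs ignore the new input coordinates and write zeros in the new output coordinates. This changes neither the graph nor the functions on the original coordinates.

*Proof.* (i) Write $\sigma(r)=\{\alpha_r<\beta_r\}$. The signature $\sigma(r-1)$ consists of one element $\gamma_r$ strictly between $\alpha_r$ and $\beta_r$ and one element $\delta_r$ outside $[\alpha_r,\beta_r]$:

| $r \bmod 5$ | 1 | 2 | 3 | 4 | 0 |
|---|---|---|---|---|---|
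| $\alpha_r,\beta_r$ | 1, 3 | 2, 4 | 3, 5 | 1, 4 | 2, 5 |
| $\gamma_r$ | 2 | 3 | 4 | 3 | 4 |
| $\delta_r$ | 5 | 1 | 2 | 5 | 1 |

For each $r\ge2$, we first fix
$$
\mathbf F_{\gamma_r}[r,r-1]=\mathbf P_r,\tag{5}
$$
where $\mathbf P_r:\mathbb R^{d_{r-1}}\to\mathbb R^{d_r}$ keeps the first $d_r$ coordinates. Note that $\mathbf P_r\mathbf P_r^\top=\mathbf I$.

The remaining entries are chosen column by column, for $j=m-1,\dots,1$. Within column $j$ we take the rows in increasing order and arrange that $z_i^5=\mathbf C[i,j]$. By (3), later choices do not affect rows and columns already treated, and all the functions $K_i^t$ are known when row $i$ is reached.

For each $r$ with $j<r\le m$ and $r\equiv j\pmod5$, rows $r-1$ and $r$ are treated as a pair. All other rows are treated singly.

*Case 1: a single row $i$.* Since $i\not\equiv j$, the sets $\sigma(i)$ and $\sigma(j)$ are different and both have two elements. Choose $t\in\sigma(j)\setminus\sigma(i)$. If $i=j+1$, take $t=\delta_i$, which avoids the entry fixed in (5). Set the other undetermined entries in position $(i,j)$ to zero, and put
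$$
\mathbf F_t[i,j]=\mathbf C[i,j]-K_i^5-\sum_{s\ne t}\mathbf F_s[i,j].
$$
Then $z_i^5=\mathbf C[i,j]$ by (3).

*Case 2: a pair of rows $r-1,r$.* We drop the subscript $r$ from $\alpha,\beta,\gamma,\delta$. Since $\sigma(j)=\sigma(r)$, all entries $\mathbf F_t[r,j]$ are zero. In row $r-1$, two entries are available:
$$
u=\mathbf F_\alpha[r-1,j],\qquad v=\mathbf F_\beta[r-1,j].
$$
Neither is fixed by (5), because $r-1\ge j+4$.

Put $g=\mathbf C[r-1,j]-K_{r-1}^5$ and $v=g-u$. Then row $r-1$ is correct for every choice of $u$.

Node $r-1$ is a source only at times $\gamma$ and $\delta$. At these times, (3) gives
$$
z_{r-1}^{\gamma-1}=u+K_{r-1}^{\gamma-1},\qquad
z_{r-1}^{\delta-1}=\begin{cases}K_{r-1}^{\delta-1}&\text{if }\delta<\alpha,\\ g+K_{r-1}^{\delta-1}&\text{if }\delta>\beta.\end{cases}
$$
The second function does not depend on $u$, and the first enters row $r$ through the linear map $\mathbf P_r$. Hence $z_r^5=\mathbf P_r\circ u+H$, where
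$$
H=\mathbf P_r\circ K_{r-1}^{\gamma-1}+\mathbf F_\delta[r,r-1]\circ z_{r-1}^{\delta-1}+\sum_{s\le5}\ \sum_{j<l<r-1}\mathbf F_s[r,l]\circ z_l^{s-1}
$$
is already known. Choosing $u=\mathbf P_r^\top\circ(\mathbf C[r,j]-H)$ makes row $r$ correct.

Every entry has been built from entries of $\mathbf C$ and linear maps by finitely many sums and compositions, so it lies in $\tilde{\mathcal B}$. The inversion formula follows from Lemma 2(ii).

(ii) Write the levels with $k=\lceil\log_2(L+1)\rceil$ binary digits. Let $\sigma(j)$ be the set of positions at which the level of $j$ has digit $0$. No entries are fixed in advance, and we proceed in the same order as before.

If $j$ has a lower level than $i$, the most significant digit at which the two levels differ lies in $\sigma(j)\setminus\sigma(i)$. The formula of Case 1 then applies, with $k$ in place of $5$.

If $j<i$ have the same level, so do all nodes between them. Then (3) gives $z_i^k=\mathbf 0=\mathbf C[i,j]$. ∎

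Part (i) used only that $\mathbf C$ is unit lower triangular, and it required no division. Replacing composition by multiplication in a ring, and $\mathbf P_r$ by $1$, gives the following.

**Corollary 5.** Every unit lower-triangular matrix over a ring with identity is a product of five lifting matrices over that ring.

Over $\mathbb F_2$, for example, every such matrix is computed by five layers of commuting CNOT gates without ancillas. This includes the prefix sum studied in [8], although we do not obtain the gate count of that work.

**Remark 2.** The entries in Theorem 4 lie in the base set $\mathcal B$ itself in two cases: linear networks, and networks with scalar nodes and CPWL arcs. In the second case they may have many pieces, and the counting argument of Telgarsky [13] shows that this is unavoidable.

Consider the scalar chain with all arcs equal to $x\mapsto|2x-1|$. Then $m=L+1$, and $\mathbf C[m,1]$ has $2^L$ pieces. Numbers of pieces at most add under sums and at most multiply under composition. Hence a product of $k$ factors whose entries have at most $p$ pieces has entries with at most $(mp)^k$ pieces, which forces $k\ge L/\log_2(mp)$. Theorem 4 therefore does not promise faster evaluation.

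### 4.2 Four matrices do not suffice

A parameter count alone cannot exclude four factors, because a factor with evenly mixed sources and targets has about a quarter of the required entries. We show that the count forces an alternating pattern of signatures, and that a small block of identities rules this pattern out.

**Theorem 6.** There is a DAG-DNN with scalar nodes and CPWL arcs whose all-pair function matrix is not a product of four or fewer lifting matrices with CPWL entries, for any choice of splits.

*Proof.* Call $f:\mathbb R\to\mathbb R$ a *two-slope function* if $f(x)=ax$ for $x\ge0$ and $f(x)=bx$ for $x\le0$. Sums and compositions of two-slope functions are two-slope functions, with slopes in the field generated by the original slopes.

Let $N$ be a large integer, fixed in Step 4, and let $m=6N^{N^2}$. Divide the nodes into blocks of six consecutive nodes. Define a unit lower-triangular matrix $\mathbf C$ as follows.

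- If $i>j$ lie in the same block, then $\mathbf C[i,j]=\mathbf I$.
- All other entries below the diagonal are two-slope functions. Their slopes, taken together, are algebraically independent over $\mathbb Q$.

By (1), this is the all-pair function matrix of the complete DAG with the two-slope arcs
$$
a_{ij}=\mathbf C[i,j]-\sum_{j<l<i}a_{il}\circ\mathbf C[l,j],\qquad j=i-1,\dots,1.
$$

Suppose that $\mathbf C=\mathbf F_4\mathbf F_3\mathbf F_2\mathbf F_1$. This covers shorter products, since the identity is a lifting matrix.

For a CPWL function $f$, the limit $f^\infty(x)=\lim_{\lambda\to\infty}f(\lambda x)/\lambda$ is a two-slope function. Since $f$ is Lipschitz and $f-f^\infty$ is bounded, the map $f\mapsto f^\infty$ preserves sums and compositions. It fixes the entries of $\mathbf C$. We may therefore assume that all entries of the factors are two-slope functions.

*Step 1: every block contains a node whose signature is neither $\{1,3\}$ nor $\{2,4\}$.*

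Suppose that some block contains no such node. Neighbours in the block have different signatures, since $\sum_t\mathbf F_t[i+1,i]=\mathbf I$. Hence there are five consecutive nodes, which we rename $1,\dots,5$, such that nodes $1,3,5$ have signature $\{2,4\}$ and nodes $2,4$ have signature $\{1,3\}$.

Put $p=\mathbf F_1[3,2]$, $q=\mathbf F_3[3,2]$, $f=\mathbf F_2[4,3]$ and $g=\mathbf F_4[4,3]$. Formula (3), applied to the entries $(3,1)$, $(5,3)$, $(3,2)$, $(4,3)$ and $(4,2)$, gives
$$
q\circ\mathbf F_2[2,1]=\mathbf I,\qquad \mathbf F_3[5,4]\circ f=\mathbf I,
$$
$$
p+q=\mathbf I,\qquad f+g=\mathbf I,\qquad f\circ p+g\circ(p+q)=\mathbf I.
$$
The last three equations give $f\circ p=f$. The second shows that $f$ is injective, so $p=\mathbf I$ and $q=\mathbf 0$. This contradicts the first equation.

*Step 2: a parameter count.*

For $\sigma,\tau\subseteq\{1,2,3,4\}$, let $r(\sigma,\tau)\le2$ be the number of maximal runs of consecutive integers in $\sigma\setminus\tau$.

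Suppose that $t,t+1\in\sigma(j)\setminus\sigma(i)$. Factor $t$ does not change row $j$, and factor $t+1$ does not use row $i$ to change other rows. We may thus add $\mathbf F_t[i,j]$ to $\mathbf F_{t+1}[i,j]$ and replace $\mathbf F_t[i,j]$ by zero without changing the product. After all such moves, at most $r(\sigma(j),\sigma(i))$ factors have a non-zero entry in position $(i,j)$.

Let $J$ be a union of consecutive blocks with $n$ nodes. The entries of $\mathbf C$ within $J$ have $n(n-6)$ algebraically independent slopes. By (3), these lie in the field generated by the slopes of the factors' entries within $J$. Each off-diagonal non-zero entry supplies two generators, so comparing transcendence degrees gives
$$
\sum_{j<i\text{ in }J}r(\sigma(j),\sigma(i))\ge\frac{n(n-6)}2.\tag{6}
$$

*Step 3: the average number of runs.*

Extend $r$ bilinearly to probability vectors on the 16 signatures. For such a vector $\mu$, let $p_t$ be the probability that a signature contains $t$. Let $b_t$ be the probability that it contains both $t$ and $t+1$, and $c_t$ the probability that it contains neither.

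The number of runs in a set is its size minus its number of consecutive pairs. Therefore
$$
r(\mu,\mu)=\sum_{t=1}^4p_t(1-p_t)-\sum_{t=1}^3b_tc_t\le1.
$$
Equality forces $p_t=1/2$ and $b_tc_t=0$ for all $t$. Since $b_t-c_t=p_t+p_{t+1}-1$, it then forces $b_t=c_t=0$. Thus equality holds only if $\mu$ is supported on $\{1,3\}$ and $\{2,4\}$.

By compactness, there is an absolute constant $\eta\in(0,1)$ such that $r(\mu,\mu)\le1-\eta$ whenever these two signatures have total mass at most $5/6$. By Step 1, this applies to the distribution $\mu_J$ of signatures in any union $J$ of blocks.

*Step 4: an interval in which the signatures are evenly spread.*

Fix $N>19/\eta$. For $0\le s\le N^2$, partition the nodes into intervals of length $6N^s$, and let $e_s\in[0,1]$ be the mean of $\|\mu_J\|_2^2$ over these intervals.

An interval $J$ at scale $s\ge1$ consists of $N$ intervals $J_1,\dots,J_N$ at scale $s-1$, and $\mu_J$ is the mean of the $\mu_{J_u}$. Hence $e_{s-1}-e_s$ is the mean of $\|\mu_{J_u}-\mu_J\|_2^2$ over $J$ and $u$. These $N^2$ differences sum to at most one. Some $J$, with $n\ge6N$ nodes, therefore satisfies
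$$
\frac1N\sum_{u=1}^N\|\mu_{J_u}-\mu_J\|_2^2\le\frac1{N^2}.
$$

Put $\epsilon_u=\|\mu_{J_u}-\mu_J\|_1\le4\|\mu_{J_u}-\mu_J\|_2$. The Cauchy–Schwarz inequality gives $\sum_u\epsilon_u\le4$. Since $0\le r\le2$, Step 3 gives
$$
r(\mu_{J_u},\mu_{J_v})\le1-\eta+2\epsilon_u+2\epsilon_v.
$$
Pairs of nodes within a single $J_u$ contribute at most $n^2/N$ in total to the left side of (6). That side is thus at most
$$
\frac{n^2}{N^2}\sum_{u<v}r(\mu_{J_u},\mu_{J_v})+\frac{n^2}N\le n^2\Big(\frac{1-\eta}2+\frac9N\Big).
$$
The right side of (6) is at least $n^2\big(\frac12-\frac1{2N}\big)$. Hence $\eta\le19/N$, a contradiction. ∎

With one slope per entry instead of two, the same proof shows that five is also optimal in Corollary 5 over $\mathbb R$.

## 5 Function evaluations

### 5.1 Lifting in logarithmically many steps

We now factor the state map on its whole domain. The dimensions and arc functions are arbitrary.

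**Theorem 7.** For every DAG-DNN with levels $0,\dots,L$ and every integer $h\ge0$, the state map is a composition of
$$
\Big\lceil\frac{L+1}{2^h}\Big\rceil+h-1
$$
lifting steps. The coupling functions of each step are computed by a sub-graph of the network, with its original arc functions, in which no path has more than $2^h$ arcs. In particular, $\lceil\log_2(L+1)\rceil$ steps suffice.

*Proof.* For a set $J$ of consecutive levels, let $\Phi_J$ be the state map of the sub-graph induced by the nodes in $J$. We first show by induction on $h$ that $\Phi_J$ is a composition of $h$ steps of the stated kind whenever $J$ has at most $2^h$ levels.

For $h=0$ there are no arcs, and $\Phi_J$ is the identity. For $h\ge1$, divide $J$ into a lower part $J'$ and an upper part $J''$, each with at most $2^{h-1}$ levels. Let $\Lambda$ be the step with sources $J'$ and
$$
\Lambda(x)_i=x_i+\sum_{j\in J',\ j\to i}a_{ij}\big(\Phi_{J'}(x_{J'})_j\big)\qquad(i\in J'').
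$$
Separating the arcs in (4) according to whether they start in $J'$ or in $J''$ gives
$$
\Phi_J=(\Phi_{J'}\times\Phi_{J''})\circ\Lambda .
$$
The $h-1$ steps for $\Phi_{J'}$ and the $h-1$ steps for $\Phi_{J''}$ involve disjoint sets of nodes. They can be performed simultaneously, which completes the induction.

Now divide all the levels into $n=\lceil(L+1)/2^h\rceil$ consecutive groups $J_1,\dots,J_n$, each with at most $2^h$ levels. Put $z_{J_1}=x_{J_1}$. For $r=2,\dots,n$ in turn, use one step with targets $J_r$ to replace $x_i$ by
$$
z_i=x_i+\sum_{s<r}\ \sum_{j\in J_s,\ j\to i}a_{ij}\big(\Phi_{J_s}(z_{J_s})_j\big)\qquad(i\in J_r).
$$
A path used in this step has at most $2^h-1$ arcs inside one group, followed by one arc into $J_r$.

By (4) and induction on $r$, we have $\Phi_{J_r}(z_{J_r})=\Phi(x)_{J_r}$. Applying all the maps $\Phi_{J_r}$ simultaneously takes $h$ further steps, for a total of $n-1+h$. The last assertion is the case $h=\lceil\log_2(L+1)\rceil$, where $n=1$. ∎

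For $h=0$, the steps are exactly the $L$ factors of (2) applied to vectors. For every $h$, reversing the steps and subtracting their coupling functions gives $\Phi^{-1}$.

### 5.2 Optimality for ReLU networks

Call a map *tame* if it is a finite composition of $C^1$ maps between Euclidean spaces and coordinate-wise ReLUs. This includes all CPWL maps [14], and all networks built from ReLU, max-pooling, sigmoid and soft-max, of any size. A lifting step is tame if its coupling functions are.

We need two properties. First, fixing some variables of a tame map gives a tame map. Second, a tame map is $C^1$ on a dense open set. The second follows by induction: if a scalar function $g$ is $C^1$ on an open set, then $\mathrm{ReLU}\circ g$ is $C^1$ on the dense open subset $\{g>0\}\cup\operatorname{int}\{g\le0\}$.

A *forest network* is a chain of nodes $0,\dots,n$, called layers, whose coordinates are called neurons. Each neuron above layer $0$ has a non-empty set of children in the preceding layer, and these sets are pairwise disjoint. Each arc sums over children and applies ReLU. Thus $y=\Phi(x)$ satisfies $y_w=x_w$ in layer $0$, and above layer $0$,
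$$
y_u=x_u+\mathrm{ReLU}(s_u),\qquad s_u=s_u(x)=\sum_{v\text{ child of }u}y_v.
$$
We write $w\prec u$ if $w$ is a proper descendant of $u$.

A *$q$-tree* consists of one neuron of layer $n$, $q$ of its children, $q$ children of each of those, and so on down to layer $0$. A point $x$ is *critical* on a tree if $s_u(x)=0$ for all neurons $u$ of the tree above layer $0$. A map $U$ is *unitriangular* if, for each layer $i$, the difference $U(x)_i-x_i$ depends only on the layers below $i$.

The next lemma is proved by removing one step at a time. Either the step does nothing on the lower half of the layers, or it can be made smooth at a point that is still critical on a tree in the upper half.

**Lemma 8.** Consider a forest network with $n\ge2^k$, and let $x^*$ be critical on a $(k+1)$-tree $T$. Let $U$ be unitriangular and $C^1$ near $x^*$, and let $\Lambda_1,\dots,\Lambda_k$ be tame lifting steps. Then there is no neighbourhood of $x^*$ on which
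$$
\Phi=\Lambda_k\circ\dots\circ\Lambda_1\circ U.\tag{7}
$$

*Proof.* We use induction on $k$. If $k=0$, take $u\in T$ in layer $1$. The coordinate $\Phi(x)_u$ is not differentiable at $x^*$, whereas $U$ is.

Let $k\ge1$, and suppose that (7) holds on an open neighbourhood $\Omega$ of $x^*$ on which $U$ is $C^1$.

*Case 1: layers $0,\dots,2^{k-1}$ are all sources of $\Lambda_1$.* All maps in (7) are triangular, so we may discard the higher layers. Then $\Lambda_1$ becomes the identity, and $T$ contains a $k$-tree of the remaining network. This contradicts the induction hypothesis.

*Case 2: some layer $a\le2^{k-1}$ is a target of $\Lambda_1$.* Fix the inputs below layer $a$ at their values in $x^*$. Those layers are then constant at every stage of (7), so each $\Lambda_t$ induces a tame lifting step on layers $a,\dots,n$. The fixed layers add a constant to layer $a$ of the network. We absorb it by translating $x_a$, which keeps $U$ unitriangular and $C^1$.

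After renumbering, we have $n\ge2^{k-1}$, and layer $0$ is a target of $\Lambda_1$. Let a subscript $+$ denote the coordinates above layer $0$. Then
$$
\Lambda_1(z)=z+g(z_+)
$$
for a map $g$ that is $C^1$ on a dense open set.

Choose a $k$-tree $T'\subset T$, and let $R$ be the set of its neurons above layer $0$. It suffices to find a point $x''\in\Omega$ that is critical on $T'$ and such that $g$ is $C^1$ near $U_+(x'')$. The induction hypothesis is then contradicted at $x''$, with $\Lambda_1\circ U$ in place of $U$.

*Spare paths.* Each $u\in R$ has exactly one child in $T\setminus T'$. From that child, descend within $T$ to a neuron $e(u)$ in layer $0$. Let $P_u$ be the possibly empty set of neurons strictly between $e(u)$ and $u$.

The sets $P_u$ do not meet $R$. The nearest ancestor in $R$ of $e(u)$, and of every neuron in $P_u$, is $u$. In particular, the sets $P_u$ are pairwise disjoint.

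*Linear pieces.* Assign a slope $\varepsilon_v\in\{0,1\}$ to each neuron $v$ above layer $0$, as follows.

- On $R$, put $\varepsilon_v=0$.
- On $\bigcup_uP_u$, leave $\varepsilon_v$ as a variable, to be chosen below.
- Elsewhere, put $\varepsilon_v=1$ if $s_v(x^*)>0$, and $\varepsilon_v=0$ otherwise.

Replacing the ReLU at each $v$ by multiplication by $\varepsilon_v$ turns $s_u$ into the linear form
$$
\ell_u(x)=\sum_{w\prec u}x_w\prod_{w\prec v\prec u}\varepsilon_v.\tag{8}
$$
Say that a family of numbers $(c_v)$ *fits* if $c_v=0$ on $R$ and, outside $R$, $c_v>0$ when $\varepsilon_v=1$ and $c_v<0$ when $\varepsilon_v=0$. By induction on the layers, if either $(s_v(x))$ or $(\ell_v(x))$ fits, then the two families are equal.

*Choice of the free slopes.* Since $U$ is unitriangular, the derivative $DU_+(x^*)$ is onto, and its kernel projects isomorphically onto layer $0$. For $u\in R$, let $\xi_u$ be the kernel vector whose layer-$0$ part is the unit vector at $e(u)$. Consider the square matrix
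$$
\mathbf M=[\ell_u(\xi_{u'})]_{u,u'\in R}.
$$

Fix $u\in R$. A term of (8) that contains a variable from $P_{u''}$, with $u''\ne u$, also contains the factor $\varepsilon_{u''}=0$. Hence row $u$ involves only the variables of $P_u$, each with degree at most one.

The terms of (8) that contain all the variables of $P_u$ are those in which $w$ is $e(u)$ or a sibling of $e(u)$. No such $w$ equals $e(u')$ for $u'\ne u$, because its nearest ancestor in $R$ is $u$. So the coefficient of $\prod_{v\in P_u}\varepsilon_v$ in row $u$ is the $u$-th unit row.

It follows that $\det\mathbf M$ has degree at most one in each variable, and that the product of all the variables has coefficient $1$. Such a polynomial cannot vanish at every point with coordinates in $\{0,1\}$. Fix the slopes so that $\det\mathbf M\ne0$.

The forms $\ell_u$, $u\in R$, are now linearly independent on the kernel of $DU_+(x^*)$. Therefore the map
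$$
\Theta(x)=\big((\ell_u(x))_{u\in R},\,U_+(x)\big)
$$
has a surjective derivative at $x^*$. After shrinking $\Omega$, it is a submersion on $\Omega$ and hence an open map.

*Choice of the point.* The map $\Phi$ is a homeomorphism, and the $s_v$ are sums of the coordinates of $y$ over disjoint non-empty sets. They can thus be perturbed independently. At $x^*$ they vanish on $R$ and on every $P_u$. Consequently, some $x'\in\Omega$ has a fitting family $(s_v(x'))$.

Let $\Omega'$ be the open subset of $\Omega$ on which the forms $\ell_v$, $v\notin R$, have the strict signs required for fitting. Then $x'\in\Omega'$ and $\Theta(x')=(0,U_+(x'))$.

The set $\{z:(0,z)\in\Theta(\Omega')\}$ is therefore open and non-empty, so it contains a point $z$ near which $g$ is $C^1$. Choose $x''\in\Omega'$ with $\Theta(x'')=(0,z)$. The family $(\ell_v(x''))$ fits, so $s_u(x'')=\ell_u(x'')=0$ for all $u\in R$. This is the required point. ∎

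**Theorem 9.** For every $L\ge1$, there is a feed-forward ReLU network with levels $0,\dots,L$, weights in $\{0,1\}$ and no biases, for which the least number of tame lifting steps whose composition is the state map equals $\lceil\log_2(L+1)\rceil$. Fewer steps cannot reproduce the state map on any neighbourhood of the origin.

*Proof.* Let $q=\lceil\log_2(L+1)\rceil$, so that $L\ge2^{q-1}$. Take the forest network on the complete $q$-ary tree of height $L$. The origin is critical on the whole tree.

Lemma 8, with $k=q-1$ and $U$ the identity, excludes $q-1$ steps. It also excludes fewer, since the identity is a lifting step. Theorem 7 supplies $q$ steps, and their coupling functions are ReLU networks. ∎

**Remark 3.** The layer dimensions of this network are non-increasing, so its all-pair function matrix has five factors by Theorem 4. If the ReLUs are removed, the state map becomes linear and also needs at most five steps. The logarithmic cost therefore comes from the non-linear interaction of inputs at different nodes.

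## 6 Conclusions

The lower-triangle factorization of [1] uses one factor per level. We have shown that the optimal number is five for the all-pair function matrix with non-increasing node dimensions, and $\lceil\log_2(L+1)\rceil$ for the state map with arbitrary dimensions.

Two questions remain. We do not know whether a bounded number of factors suffices for the all-pair function matrix when the dimensions are arbitrary and padding is forbidden. Our lower bounds also assume, as the factorization in [1] does, that factors are triangular and treat each node as a whole. Whether the logarithmic bound persists for unrestricted coupling layers is not settled here.

## References

[1] W.-L. Hwang, "Representation and decomposition of functions in DAG-DNNs and structural network pruning," arXiv:2306.09707, 2023.

[2] W.-L. Hwang and S.-S. Tung, "Analysis of function approximation and stability of general DNNs in directed acyclic graphs using un-rectifying analysis," arXiv:2206.05997, 2022.

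[3] W. Sweldens, "The lifting scheme: A construction of second generation wavelets," *SIAM Journal on Mathematical Analysis*, vol. 29, no. 2, pp. 511–546, 1998.

[4] L. Dinh, D. Krueger, and Y. Bengio, "NICE: Non-linear independent components estimation," arXiv:1410.8516, 2014.

[5] F. Koehler, V. Mehta, and A. Risteski, "Representational aspects of depth and conditioning in normalizing flows," in *International Conference on Machine Learning*, pp. 5628–5636, 2021.

[6] J. Urschel, "Representing the special linear group with block unitriangular matrices," arXiv:2305.00485, 2023.

[7] S. Bravyi, D. Maslov, and Y. Nam, "Constant-cost implementations of Clifford operations and multiply-controlled gates using global interactions," *Physical Review Letters*, vol. 129, 230501, 2022.

[8] R. Cleve, Z. Ding, and L. Schaeffer, "Improved Clifford operations in constant commutative depth," arXiv:2510.04921, 2025.

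[9] D. Heller, "A survey of parallel algorithms in numerical linear algebra," *SIAM Review*, vol. 20, no. 4, pp. 740–777, 1978.

[10] C. Gao, J. Isaacson, and C. Krause, "i-flow: High-dimensional integration and sampling with normalizing flows," arXiv:2001.05486, 2020.

[11] A. Barenco et al., "Elementary gates for quantum computation," *Physical Review A*, vol. 52, pp. 3457–3467, 1995.

[12] E. Szemerédi, "Regular partitions of graphs," in *Problèmes combinatoires et théorie des graphes*, pp. 399–401, CNRS, 1978.

[13] M. Telgarsky, "Representation benefits of deep feedforward networks," arXiv:1509.08101, 2015.

[14] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee, "Understanding deep neural networks with rectified linear units," arXiv:1611.01491, 2016.
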